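\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\def\bR{\mathbb R}
\def\bT{\mathbb T}
\def\bZ{\mathbb Z}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cN{{\cal N}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Sharp Limits of Optimal Sampling and Subspace Approximation for the Univariate Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang proposed two ways of placing $n$ sampling points in a reproducing kernel Hilbert space. One minimizes a mean squared error. The other minimizes the distance from the span of the sampled kernels to the Karhunen-Lo\`eve subspace. We determine what each can achieve as $n\to\infty$ for the kernel $e^{-(x-y)^2}$ on the real line. For a Gaussian measure, the ratio of the least error to the Karhunen-Lo\`eve error converges to a $q$-analogue of Wallis's product for $\pi/2$. The least subspace distance converges to a positive number given by the norm of the Cauchy projection of an ellipse, and points approaching this distance have a strictly larger asymptotic error. For an even measure on $[-L,L]$ with almost everywhere positive density, the least error ratio tends to $1$ and the least distance is asymptotic to $L^2/(4n)$. Points attaining this distance asymptotically lose a factor of at least $5/4$ in the mean squared error. We find the sharp trade-off between the two criteria in this case.

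\smallskip
\noindent{\bf Keywords:} sampling points, Gaussian kernel, Karhunen-Lo\`eve subspace, lower bounds, Cauchy projection
\end{abstract}

\section{Introduction}

A smooth signal is described most economically by its leading Karhunen-Lo\`eve coefficients. These coefficients are integrals, whereas measurements and simulations usually return values at points. It is natural to ask how much accuracy is lost when $n$ coefficients are replaced by $n$ well-placed samples, and how such samples can be found.

Wang and Zhang \cite{WZ} studied this question in a reproducing kernel Hilbert space (RKHS). Their first algorithm minimizes the mean squared distance from the kernel to the span of its translates at the sampling points. Their second, cheaper algorithm minimizes the distance between that span and the Karhunen-Lo\`eve subspace. It rests on an inequality that bounds the excess error by a multiple of the subspace distance, and it gave the better results in their experiment with the Gaussian kernel on an interval. Three questions remain. How close to the Karhunen-Lo\`eve error can sampling come? How small can the subspace distance be? Does minimizing it produce asymptotically optimal points?

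For a general kernel, volume sampling comes within a factor $n+1$ of the Karhunen-Lo\`eve error \cite{BBC2,DRVW}. For the Gaussian kernel with a Gaussian measure, rates of approximation were studied in \cite{FHW}, and scaled Gauss-Hermite nodes were analyzed for quadrature in \cite{KOG,KSa}. On an interval, Karvonen and Suzuki \cite{KSu} determined the minimal worst-case error up to a subexponential factor. For totally positive kernels, Melkman and Micchelli \cite{MM} showed that zeros of eigenfunctions are optimal for the worst-case $L^2$ error, which differs from the mean squared error considered here. The position of kernel translates relative to eigenspaces was investigated in \cite{BBC1,SS}. The closest recent work is that of Schreiber \cite{Schreiber}, who bounds the excess error from both sides by the sum of the squared sines of the principal angles, and evaluates this sum for equally spaced points on the circle. To our knowledge, neither minimum in \cite{WZ} has been determined asymptotically for the Gaussian kernel with a Gaussian measure, and the second algorithm has not been shown to be asymptotically suboptimal.

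In this note we answer the three questions for the univariate Gaussian kernel as $n\to\infty$. For a Gaussian measure, the eigenvalues decay geometrically with some ratio $q$. We prove that the least error of $n$ points, divided by the Karhunen-Lo\`eve error, tends to
\begin{equation}\label{wallis}
W(q):=\prod_{j=1}^\infty\frac{(1-q^{2j})^2}{(1-q^{2j-1})(1-q^{2j+1})},
\end{equation}
which increases from $1$ to $\pi/2$ on $0<q<1$. The optimal value of the second algorithm tends to the squared norm of the Cauchy projection of an ellipse. Points approaching this value are not asymptotically optimal. We compute the sharp lower bound for their loss, which tends to $4/\pi$ as $q\to0$. For an even measure with almost everywhere positive density on a compact interval, the corresponding sharp bound is $5/4$. Both bounds are sharp among sequences that minimize the distance asymptotically. For exact minimizers we obtain them only as lower bounds.

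Several of our tools are classical. We pass to limits in a three-term recurrence, as in the theory of right limits of Jacobi matrices \cite{Simon}. We also use Szeg\H{o}'s extremal problem, the Bernstein-Szeg\H{o} polynomials \cite{Szego}, and Stein's interpolation with a change of weight \cite{Stein}. Szeg\H{o} functions yield sharp constants in a related way in rational approximation \cite{BSW}. The node polynomial, from which our error bounds start, serves as a test function in \cite{KSu}.

Section 2 encodes a set of sampling points by a matrix satisfying a recurrence. Section 3 constructs the points used for all upper bounds. Sections 4 to 6 treat the Gaussian measure, and Section 7 treats intervals. A computation with the conformal map of an ellipse is left to the appendix.

\section{Formulation}

Let $K(x,y):=e^{-(x-y)^2}$ on $\bR$, and let $\cH_K$ be its complex RKHS, with norm $\|\cdot\|_K$. Let $\mu$ be a finite positive measure, and write $\|\cdot\|_\mu$ for the norm of $L^2_\mu$. The operator $T$ on $\cH_K$ defined by $(Tf,h)_K=(f,h)_\mu$ has eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. Its first $n$ eigenfunctions span the Karhunen-Lo\`eve subspace $\cS_T$. For a closed subspace $V$, set
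\begin{equation}\label{error}
\cE(V):=\int\dist^2(K(t,\cdot),V)\,d\mu(t)=\sum_l\|f_l\|_\mu^2,
\end{equation}
where $\{f_l\}$ is any orthonormal basis of $V^\perp$. Among $n$-dimensional subspaces the least value is $\cE(\cS_T)=\sum_{k\ge n}\lambda_k$, by \cite[Theorem 3.1]{WZ}.

For a set $\cX$ of $n$ distinct real points, let $\cS_\cX:=\spn\{K(x,\cdot):x\in\cX\}$ and
$$
R(\cX):=\frac{\cE(\cS_\cX)}{\cE(\cS_T)},\qquad \Delta(\cX):=\|P_{\cS_\cX}-P_{\cS_T}\|,
$$
where $P_V$ is the orthogonal projection onto $V$. The first algorithm of \cite{WZ} minimizes $R$. The objective of the second equals $1/(1-\Delta^2)$, by \cite[Lemma 4.2]{WZ}. We shall use the standard fact that $\|P_V-P_{V'}\|=\|P_{V^\perp}P_{V'}\|$ when $V$ and $V'$ have the same finite codimension. In a sequence $\cX_n$, the set $\cX_n$ has $n$ points, and $n$ may tend to infinity along a subsequence. Constants $C$ do not depend on $n$.

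We consider two kinds of measures.
\begin{description}
\item[Case (G).] The measure $\mu$ is the normal distribution with mean $0$ and variance $\sigma^2>0$. We put
$$q:=\frac{\sqrt{1+8\sigma^2}-1}{\sqrt{1+8\sigma^2}+1}.$$
\item[Case (I).] The measure $\mu$ is even and supported on $[-L,L]$, and the density of its absolutely continuous part is positive almost everywhere there.
\end{description}
In each case we choose below a function $g(x)=e^{-\gamma x^2}$ and numbers $d_k>0$. Let $p_k$ and $\pi_k$ be the orthonormal and the monic orthogonal polynomials of $\nu:=g^2\mu$, so that
\begin{equation}\label{three}
xp_k=a_{k+1}p_{k+1}+a_kp_{k-1},\qquad a_0=0.
\end{equation}
Set $\varphi_k:=gp_k$, $e_k:=d_k\varphi_k$ and $q_k:=d_k^2/d_{k-1}^2$. The $\varphi_k$ are orthonormal in $L^2_\mu$.

In Case (G), Mehler's formula \cite[Section 4.3.1]{RW} shows that for a suitable $\gamma$ the $\varphi_k$ are the eigenfunctions, $\lambda_k=(1-q)q^k$, and $a_k$ is proportional to $\sqrt k$. We take $d_k:=\sqrt{\lambda_k}$. Then $\{e_k\}$ is an orthonormal basis of $\cH_K$, $q_k=q$, and $\cE(\cS_T)=q^n$.

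In Case (I), we take $\gamma=1$ and $d_k:=\sqrt{2^k/k!}\,\|\pi_k\|_\nu$. Rakhmanov's theorem \cite{Simon} gives $a_k\to L/2$, whence
$$
q_k=\frac{2a_k^2}{k}\sim\frac{L^2}{2k}.
$$
In both cases $a_{k+1}/a_k\to1$ and $q_{k+1}/q_k\to1$.

It is convenient to center the coordinates at the index $n$. We identify
$$
\sum_{k\ge-n}y_ke_{n+k}\qquad\text{with}\qquad y(z)=\sum_{k\ge-n}y_kz^k\in L^2(\bT),
$$
where $\bT$ is the unit circle. Thus $\|y\|_\mu^2=\sum_kd_{n+k}^2|y_k|^2$, and we write $\|y\|^2:=\sum_k|y_k|^2$. Let $H^2$ and $H^2_-$ be the closed spans of the $z^k$ with $k\ge0$ and $k<0$, and let $P_\pm$ be the projections onto them. In Case (G) we have $\|y\|_K=\|y\|$. The following lemma takes the place of this identity in Case (I).

\begin{lemma}\label{riesz}
In Case (I), $\{e_k\}$ is a Riesz basis of $\cH_K$. Put $\beta:=L^2/2$ and $\|y\|_*:=\|e^{-\beta z^2}y\|$, and let $y^{(n)}\in\cH_K$ be written in the coordinates centered at $n$. If $y^{(n)}\to y$ in $L^2(\bT)$, then $\|y^{(n)}\|_K\to\|y\|_*$. If $y^{(n)}\to y$ weakly, then $\liminf\|y^{(n)}\|_K\ge\|y\|_*$.
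\end{lemma}
\begin{proof}
The functions $\sqrt{2^k/k!}\,x^ke^{-x^2}$ form an orthonormal basis of $\cH_K$. Let $V$ be the upper triangular matrix whose $k$th column represents $e_k$ in this basis. By (\ref{three}), its nonzero entries are
$$
V_{k-2m,k}=(-2)^m\sqrt{\frac{(k-2m)!}{k!}}\ \sum a_{l_1}^2\cdots a_{l_m}^2,
$$
where the sum runs over the $\binom{k-m}{m}$ choices of $m$ pairwise nonadjacent indices in $\{1,\dots,k-1\}$. Since $a_l\le L$ and $(k-m)!^2\le k!\,(k-2m)!$, we have $|V_{k-2m,k}|\le(2L^2)^m/m!$. For fixed $m$, the entry tends to $(-\beta)^m/m!$ as $k\to\infty$.

Hence $V$ is a compact perturbation of the invertible operator $e^{-\beta B^2}$, where $B$ is the backward shift. It is therefore Fredholm of index zero. Its range contains all finitely supported sequences, so $V$ is invertible.

In the coordinates centered at $n$, the same estimates show that $V$ and its adjoint converge strongly to multiplication by $e^{-\beta z^{-2}}$ and its adjoint. As $|e^{-\beta z^{-2}}|=|e^{-\beta z^2}|$ on $\bT$, both remaining assertions follow.
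\end{proof}

Let $I_\cX f$ be the unique element of $\spn\{\varphi_k:k<n\}$ that agrees with $f$ on $\cX$. The kernel of $I_\cX$ is $\cS_\cX^\perp$. For $j\ge0$, write
$$
I_\cX\varphi_{n+j}=\sum_{i=0}^{n-1}A_{ji}\varphi_{n-1-i},\qquad G_{ji}:=\frac{d_{n+j}}{d_{n-1-i}}A_{ji},
$$
and let the entries with $i\ge n$ be zero. The restriction of $I_\cX$ to $H^2$ is the bounded operator $G=G_\cX:H^2\to H^2_-$ given by $Gz^j=\sum_iG_{ji}z^{-i-1}$. Consequently,
\begin{equation}\label{graph}
\cS_\cX^\perp=\{y-Gy:\ y\in H^2\}.
\end{equation}
Not every operator arises in this way, because the functions vanishing on $\cX$ are stable under multiplication by $x$.

\begin{lemma}\label{recur}
Put $G_{-1,i}:=\delta_{i0}$ and $G_{j,-1}:=0$. For fixed $i,j\ge0$, the identity
\begin{equation}\label{rec}
G_{j+1,i}+q_nG_{j-1,i}=G_{j,i+1}+q_nG_{j,i-1}+G_{j0}G_{0i}
\end{equation}
holds after each of its five terms is multiplied by a factor that is independent of $\cX$ and tends to $1$ as $n\to\infty$.
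\end{lemma}
\begin{proof}
We have $I_\cX(x\varphi_{n+j})=I_\cX(xI_\cX\varphi_{n+j})$. Apply (\ref{three}) and compare the coefficients of $\varphi_{n-1-i}$. With the same conventions for $A$ as for $G$, this gives, for $0\le i<n$,
\begin{equation}\label{recA}
a_{n+j+1}A_{j+1,i}+a_{n+j}A_{j-1,i}=a_{n-1-i}A_{j,i+1}+a_{n-i}A_{j,i-1}+a_nA_{j0}A_{0i}.
\end{equation}
Multiply by $d_{n+j+1}/(a_nd_{n-1-i})$ and use $a_{k+1}/a_k\to1$ and $q_{k+1}/q_k\to1$.
\end{proof}

\section{A family of sampling points}

This section produces real sampling points for which the first row of $A$ has a prescribed limit. They are obtained from the zeros of $p_n$ by changing a few entries of the Jacobi matrix. Call a polynomial $U(\zeta)=\sum_mc_m\zeta^m$ \emph{admissible} if it is real and even, $U(0)=1$, and $U$ has no zero in $|\zeta|\le1$.

\begin{lemma}\label{points}
Let $U$ be admissible of degree $M$. In both cases there are sets $\cX_n$, defined for all large $n$ and contained in $[-L,L]$ in Case (I), with the following properties.
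\begin{enumerate}
\item[(i)] We have $\varphi_n-I_{\cX_n}\varphi_n=\sum_{m=0}^{2M+2}c_m^{(n)}\varphi_{n-m}$, where $c_m^{(n)}\to c_m$, and $c_m^{(n)}=0$ for odd $m$.
\item[(ii)] We have $A_{ji}=0$ for $i>j+2M+1$.
\item[(iii)] For each $\eta>0$ there is $C$ such that $\sum_i|A_{ji}|^2\le C(1+\eta)^{2j}$ for all large $n$ and all $j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q_k$ be the monic orthogonal polynomials for the weight $\sqrt{4-x^2}\,|U(e^{i\theta})|^{-2}$, $x=2\cos\theta$, on $[-2,2]$. They satisfy $Q_{k+1}=xQ_k-\alpha_k^2Q_{k-1}$ with $\alpha_k>0$. The Bernstein-Szeg\H{o} formula \cite[Theorem 2.6]{Szego} states that
$$
Q_k(z+z^{-1})=\frac{z^{k+1}U(1/z)-z^{-k-1}U(z)}{z-z^{-1}},\qquad k\ge M.
$$
It implies that $\alpha_k=1$ for $k>M$ and that
\begin{equation}\label{jost}
z^{-M-1}Q_{M+1}(z+z^{-1})-z^{-M-2}Q_M(z+z^{-1})=U(1/z).
\end{equation}
Let $\mathbf B$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $\alpha_{n-k}a_k$, $1\le k<n$. Its eigenvalues are real and simple, and we take them as $\cX_n$.

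Let $D_m$ be the characteristic polynomial of the lower right $m\times m$ block of $\mathbf B$. Then $a_n^{-m}D_m(a_nx)\to Q_m(x)$ for fixed $m$, and the characteristic polynomial of $\mathbf B$ is
$$
\omega=D_{M+1}\pi_{n-M-1}-a_{n-M-1}^2D_M\pi_{n-M-2}.
$$
By (\ref{three}), $\omega/\|\pi_n\|_\nu$ is a combination of the $p_{n-m}$ with $m\le2M+2$ even, in which $p_n$ has coefficient $1$. The limits of the coefficients are found by replacing $p_{n+k}$ with $z^k$ and $x/a_n$ with $z+z^{-1}$. Thus (i) follows from (\ref{jost}). Assertion (ii) follows from (i) and (\ref{recA}) by induction on $j$.

We next locate the points. In Case (G), the entries of $\mathbf B$ are nonnegative and at most $a_n\alpha_{n-k}$. The Jacobi matrix of the $Q_k$ has norm $2$, so $\cX_n\subset[-2a_n,2a_n]$.

In Case (I), the function $t_k:=p_{k-1}/p_k$ is positive and decreasing on $[L,\infty)$. For $x>L$, ratio asymptotics \cite{Nevai} give $t_k(x)\to\zeta(x)$, the smaller root of $\zeta+\zeta^{-1}=2x/L$. At $x=L$, equation (\ref{three}) gives $t_k<L/a_k$ and
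$$
\frac1{t_{k+1}}=\frac1{t_k}-\frac{(t_k-1)^2}{t_k}+o(1).
$$
If $t_k(L)\ge1+\eta$ for a sufficiently large $k$, then $1/t_k(L)$ would drop by at least a fixed amount at every later step and become negative. Hence $\limsup t_k(L)\le1=\zeta(L)$. By monotonicity, $t_k\to\zeta$ uniformly on $[L,\infty)$. So $\omega/\pi_n\to U(\zeta(x))$ uniformly there, and the limit is bounded away from zero. By symmetry, $\cX_n\subset[-L,L]$ for large $n$.

In both cases, therefore, $|x|/a_{k+1}\le2+o(1)$ uniformly for $x\in\cX_n$ and $k\ge n$. Fix $l$ with $2l+3\le(1+\eta)^l$. A product of $l$ consecutive transfer matrices of (\ref{three}), starting at any $k\ge n$, is uniformly within $o(1)$ of
$$
\begin{pmatrix}\xi&-1\\1&0\end{pmatrix}^l\quad\text{for some }\xi\in[-2,2].
$$
The entries of this power are Chebyshev polynomials of the second kind, up to sign, so its norm is at most $2l+2$. It follows that
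\begin{equation}\label{growth}
|p_{n+j}(x)|\le C(1+\eta)^j\bigl(|p_n(x)|+|p_{n-1}(x)|\bigr),\qquad x\in\cX_n.
\end{equation}

Finally, let $\tilde\nu$ be the spectral measure of $\mathbf B$ at the first coordinate vector, scaled to have the mass of $\nu$. It is supported on $\cX_n$, and its orthonormal polynomials equal $p_k$ for $k<n-M$. The triangular matrix expressing all $n$ of them in the basis $\{p_k\}$ differs from the identity only in a corner of fixed size. That corner converges to an invertible matrix. Thus $\|\cdot\|_{\tilde\nu}$ and $\|\cdot\|_\nu$ are uniformly equivalent on polynomials of degree less than $n$. By (i), $p_n$ agrees on $\cX_n$ with such a polynomial of bounded norm. Now (\ref{growth}) yields
$$
\|I_{\cX_n}\varphi_{n+j}\|_\mu\le C\|p_{n+j}\|_{\tilde\nu}\le C'(1+\eta)^j,
$$
which is (iii).
\end{proof}

\section{The limiting operators}

Sections 4 to 6 concern Case (G). By Lemma \ref{recur}, every entrywise limit of matrices $G_{\cX_n}$ satisfies (\ref{rec}) exactly, with $q_n=q$. We now solve this recurrence.

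Set $J(z):=z+q/z$. The curve $\Gamma:=J(\bT)$ is an ellipse with semi-axes $1\pm q$, so its axis ratio is $\sqrt{1+8\sigma^2}$. The Cauchy projection $\cC_\Gamma$ sends $F\in L^2(\Gamma,ds)$ to the interior boundary values of its Cauchy integral. It is a bounded projection onto the closure of the polynomials. We transfer it to $\bT$ by $\cC(F\circ J):=(\cC_\Gamma F)\circ J$.

Let $u$ be analytic and zero-free in $|z|>1$, with $u(\infty)=1$. Define a matrix $G^u$ by
\begin{equation}\label{gen}
\sum_{i,j\ge0}G^u_{ji}w^{-j-1}z^{-i-1}=\frac1{w-z}-\frac{u(z)}{u(w)}\,\frac{J'(w)}{J(w)-J(z)},\qquad|w|,|z|>1.
\end{equation}
The singularity at $w=z$ is removable. Call $u$ \emph{regular} if it is analytic and zero-free on $|z|\ge1$. The entries of $G^u$ then decay geometrically in $i+j$.

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(i)] Let $G:H^2\to H^2_-$ be bounded and satisfy (\ref{rec}) with $q_n=q$. Put $u:=1-G1$. Then $u$ and $1/u$ belong to the Hardy space of $|z|>1$, and $G=G^u$.
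\item[(ii)] If $u$ is regular, then $P_+-G^uP_+=u\,\cC\,u^{-1}$ on $L^2(\bT)$. The norm of this operator is $\sqrt{1+\|G^u\|^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cG(w,z):=\sum G_{ji}w^{-j-1}z^{-i-1}$ and $v(w):=1+\sum_jG_{j0}w^{-j-1}$. Both $u$ and $v$ have square-summable coefficients. Multiplying (\ref{rec}) by $w^{-j-1}z^{-i-1}$ and summing, we get
$$
(J(w)-J(z))\,\cG(w,z)=1-\frac q{wz}-u(z)v(w).
$$
At $w=z$ this reads $uv=J'$. Since $J(w)-J(z)=(w-z)(1-q/(wz))$, assertion (i) follows.

For (ii), let $f$ be a trigonometric polynomial and $|z|>1$. Multiply (\ref{gen}) by $f(w)/(2\pi i)$ and integrate with respect to $dw$ over $\bT$. The left side gives $G^uP_+f(z)$, and the first term on the right gives $-P_-f(z)$. The second term gives $-u(z)$ times the Cauchy integral over $\Gamma$ of $(f/u)\circ J^{-1}$, evaluated at the exterior point $J(z)$. By Plemelj's formula, its boundary value is $f-u\,\cC(f/u)$. This proves the identity. The formula for the norm holds because $H^2\perp H^2_-$.
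\end{proof}

\section{Optimal sampling points}

We turn to the least value of $R$. For a closed subspace $Z$ of $L^2(\bT)$, put
$$
\cA(Z):=(1-q)\sum_{k\in\bZ}q^k\|P_Zz^k\|^2.
$$
By (\ref{error}), $R(\cX)=\cA(\cS_\cX^\perp)$. Let $\cU$ consist of the nonzero series $u=\sum_{k\le0}u_kz^k$ with $\sum_kq^k|u_k|^2<\infty$. These are the nonzero elements of the Hardy space of $|z|>\sqrt q$. For $u\in\cU$, let $Z_u$ be the closure in $L^2(\bT)$ of the functions $u\cdot(F\circ J)$ with $F$ a polynomial. Besides the product (\ref{wallis}), we need
$$
W^\sharp(q):=\frac4\pi\sum_{j=0}^\infty\frac{(1-q)q^j}{(2j+1)(1-q^{2j+1})},\qquad
U_*(\zeta):=\exp\Bigl(-\sum_{m=1}^\infty\frac{q^m\zeta^{2m}}{m(1+q^m)^2}\Bigr).
$$
The next lemma is proved in the appendix.

\begin{lemma}\label{values}
\begin{enumerate}
\item[(i)] For all $u\in\cU$ we have $\cA(Z_u)\ge W(q)$. Equality holds for $u(z)=U_*(\sqrt q/z)$.
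\item[(ii)] For $u=\sqrt{J'}$ we have $\cA(Z_u)=W^\sharp(q)>W(q)$.
\item[(iii)] Let $u_l,u\in\cU$ be continuous on $|z|\ge\sqrt q$, and let $u$ have no zero on $\bT$. If $u_l\to u$ uniformly, then $\cA(Z_{u_l})\to\cA(Z_u)$.
\end{enumerate}
\end{lemma}

The following lower bound requires no assumption on the location of the points.

\begin{lemma}\label{lower}
Suppose that $R(\cX_n)\to\ell<\infty$. Along a subsequence, the unit vectors
$$u^{(n)}:=\frac{1-G_{\cX_n}1}{\|1-G_{\cX_n}1\|}$$
converge in $L^2(\bT)$ to some $u\in\cU$, and $\ell\ge\cA(Z_u)$.
\end{lemma}
\begin{proof}
As $u^{(n)}\in\cS_{\cX_n}^\perp$, we have $(1-q)\sum_{k\le0}q^k|u^{(n)}_k|^2\le R(\cX_n)$. The weights $q^k$ tend to infinity as $k\to-\infty$. Hence a subsequence converges in norm to some $u\in\cU$.

Multiplication by $\sqrt q\,x/a_n$ acts in our coordinates by
$$
z^k\longmapsto\frac{a_{n+k+1}}{a_n}z^{k+1}+q\frac{a_{n+k}}{a_n}z^{k-1}.
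$$
The two ratios tend to $1$ for fixed $k$, and are uniformly bounded when $k$ is bounded above. So for every polynomial $F$, the function $F(\sqrt q\,x/a_n)u^{(n)}$ converges in $L^2(\bT)$ to $u\cdot(F\circ J)$. This function vanishes on $\cX_n$.

By the Gram-Schmidt process, every finite orthonormal system in $Z_u$ is therefore a limit of orthonormal systems in $\cS_{\cX_n}^\perp$. Equation (\ref{error}) and Fatou's lemma give $\ell\ge\cA(Z_u)$.
\end{proof}

\begin{lemma}\label{upper}
Let $U$ be admissible, let $u(z):=U(\sqrt q/z)$, and let $\cX_n$ be as in Lemma \ref{points}. Then $G_{\cX_n}\to G^u$ in norm and $R(\cX_n)\to\cA(Z_u)$.
\end{lemma}
\begin{proof}
Choose $\eta$ with $\tilde q:=q(1+\eta)^2<1$. By Lemma \ref{points}, $1-G_{\cX_n}1\to u$ and $|G_{ji}|^2\le Cq^{i+1}\tilde q^{\,j}$. The matrices are thus relatively compact in the Hilbert-Schmidt norm, and by Lemma \ref{structure}(i) their only limit point is $G^u$.

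By Lemma \ref{structure}(ii), $Z_u=\{y-G^uy:y\in H^2\}$. In view of (\ref{graph}), the projections onto $\cS_{\cX_n}^\perp$ converge in norm to $P_{Z_u}$. It remains to dominate the series defining $\cA$. Its terms with $k\ge0$ are at most $q^k$. For $k=-i-1$, Lemma \ref{points}(ii) gives
$$
q^{-i-1}\|P_{\cS_{\cX_n}^\perp}z^{-i-1}\|^2\le q^{-i-1}\sum_j|G_{ji}|^2\le C\sum_{j\ge i-2M-1}\tilde q^{\,j},
$$
which is summable in $i$.
\end{proof}

These three lemmas determine the value of the first algorithm.

\begin{thm}\label{main1}
In Case (G), the infimum of $R(\cX)$ over all sets of $n$ real points converges to $W(q)$. Equivalently,
$$
\inf_\cX\cE(\cS_\cX)\sim(1-q)\,q^n\Bigl(\sum_{j=0}^\infty q^{j(j+1)/2}\Bigr)^2,\qquad n\to\infty.
$$
\end{thm}
\begin{proof}
The lower bound follows from Lemmas \ref{lower} and \ref{values}(i). The Taylor polynomials of $U_*$ converge uniformly on the closed unit disc, and those of high degree are admissible. Lemmas \ref{upper} and \ref{values} then give the upper bound. The two formulations are equivalent by Gauss's identity \cite{GR}
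\begin{equation}\label{gauss}
\psi(q):=\prod_{j=1}^\infty\frac{1-q^{2j}}{1-q^{2j-1}}=\sum_{j=0}^\infty q^{j(j+1)/2},
\end{equation}
since $W(q)=(1-q)\psi(q)^2$.
\end{proof}

The $j$th factor of (\ref{wallis}) equals $(1-s_j^{-2})^{-1}$, where $s_j:=\sum_{l=0}^{2j-1}q^{l-j+1/2}$ decreases from $\infty$ to $2j$ on $0<q<1$. By Wallis's formula, $W$ increases from $1$ to $\pi/2$. Thus, in Case (G), point sampling always loses a constant factor in the limit, and this factor is less than $\pi/2$.

\section{Subspace approximation}

In Case (G) we have $\cS_T^\perp=H^2$, so (\ref{graph}) gives
\begin{equation}\label{secant}
\frac1{1-\Delta(\cX)^2}=1+\|G_\cX\|^2.
\end{equation}
By Lemma \ref{structure}, the second algorithm amounts in the limit to choosing a weight on $\Gamma$ for which the Cauchy projection has the least norm. We show that only the constant weight does so.

\begin{lemma}\label{weight}
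Let $G$ and $u$ be as in Lemma \ref{structure}(i). Then $1+\|G\|^2\ge\|\cC_\Gamma\|^2$, with equality only if $u=\sqrt{J'}$.
\end{lemma}
\begin{proof}
Write $u=\sqrt{J'}\,e^h$ with $h(\infty)=0$, and put $\kappa:=\sqrt{1+\|G\|^2}$. Let $G^\circ:=G^{\sqrt{J'}}$ and $\Pi:=P_+-G^\circ P_+$. By Lemma \ref{structure}(ii), $\Pi$ is unitarily equivalent to $\cC_\Gamma$. It is a projection with kernel $H^2_-$.

Since $h$ may be unbounded, we first dilate. For $0<r<1$, the matrix $(r^{i+j+1}G_{ji})$ has norm at most $\|G\|$. It is of the form (\ref{gen}), with $q$ replaced by $qr^2$ and $u$ by the regular function $u(z/r)$. Let $\Pi_r$ be the operator $\Pi$ for the parameter $qr^2$. It comes from the same dilation of the Hilbert-Schmidt matrix $G^\circ$, so $\Pi_r\to\Pi$ in norm as $r\to1$. Set
$$
b_r(z):=\operatorname{Re}h(z/r),\qquad\Phi_r(\xi):=e^{\xi b_r}\Pi_re^{-\xi b_r},\quad\xi\in\mathbb C.
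$$
The norm of $\Phi_r(\xi)$ depends only on $\operatorname{Re}\xi$, and Lemma \ref{structure}(ii) gives $\|\Phi_r(1)\|\le\kappa$. By (\ref{gen}), replacing $h$ with $-h$ replaces the matrix with minus its transpose. Hence $\|\Phi_r(-1)\|\le\kappa$ as well. By the three lines theorem, $\|\Phi_r(\xi)\|\le\kappa$ for $|\operatorname{Re}\xi|\le1$. Taking $\xi=0$ and $r\to1$ yields $\|\Pi\|\le\kappa$.

Suppose now that $\|\Pi\|=\kappa$. The operator $G^\circ$ is compact, and it is nonzero because $G^\circ_{01}=q/2$. So there is a unit vector $f\in H^2$ with $\|\Pi f\|=\kappa$, and $f_-:=f-\Pi f$ is a nonzero element of $H^2_-$.

By Parseval's identity on $|\xi|=1$, the squared norms of the Taylor coefficients of $\Phi_r(\xi)f$ sum to at most $\kappa^2$. The squared norm of the constant coefficient tends to $\kappa^2$. Hence $\Phi_r(\xi)f\to\Pi f$ for $|\xi|<1$. Since $e^{\pm h}$ lie in the Hardy space, $b_r$ converges almost everywhere to a function $b$ with $e^{|b|}\in L^2(\bT)$. For $-1<t<1$ we obtain $e^{itb}\Pi e^{-itb}f=\Pi f$, and so
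$$
e^{-itb}f_-=(I-\Pi)e^{-itb}f\in H^2_-.
$$

For $j\ge0$, consider the image under $b$ of the complex measure $f_-\bar z^j|dz|$ on $\bT$. Its Fourier transform vanishes on $(-1,1)$. The transform is analytic in a strip because $e^{|b|}f_-\in L^1$, so the image measure is zero. Thus $\mathbf 1_{\{b>c\}}f_-\in H^2_-$ for every real $c$. A nonzero element of $H^2_-$ is nonzero almost everywhere, so each set $\{b>c\}$ has zero or full measure. Therefore $b$ is constant. As $e^h$ is outer and $h(\infty)=0$, we conclude that $h=0$.
\end{proof}

We can now give the value of the second algorithm and the error of the points it selects.

\begin{thm}\label{main2}
In Case (G), the infimum of $\Delta(\cX)$ over all sets of $n$ real points converges to
$$
\Delta_*:=\sqrt{1-\|\cC_\Gamma\|^{-2}}>0.
$$
Every sequence with $\Delta(\cX_n)\to\Delta_*$ satisfies
$$
\liminf_{n\to\infty}R(\cX_n)\ge W^\sharp(q)>W(q),
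$$
and there is such a sequence with $R(\cX_n)\to W^\sharp(q)$.
\end{thm}
\begin{proof}
If $\|G_{\cX_n}\|$ has a finite limit, then a subsequence converges entrywise to an operator $G$ whose norm is at most that limit. Lemmas \ref{recur} and \ref{weight} and equation (\ref{secant}) therefore give $\liminf\Delta(\cX_n)\ge\Delta_*$ for every sequence. Also $\Delta_*>0$, because $G^\circ\ne0$.

If $\Delta(\cX_n)\to\Delta_*$, then every such limit $G$ gives equality in Lemma \ref{weight}, so $1-G1=\sqrt{J'}$. Along any subsequence on which $R(\cX_n)$ has a finite limit, the function $u$ of Lemma \ref{lower} is thus a multiple of $\sqrt{J'}$. The bound for $R$ follows from Lemma \ref{values}(ii).

Conversely, the nonconstant Taylor coefficients of $\sqrt{1-\zeta^2}$ have absolute sum $1$, and infinitely many of them are nonzero. Hence its Taylor polynomials $U_l$ are admissible and converge uniformly on the closed disc. Put $u_l(z):=U_l(\sqrt q/z)$. Then $\|u_l\,\cC\,u_l^{-1}\|\to\|\cC_\Gamma\|$, and $\cA(Z_{u_l})\to W^\sharp(q)$ by Lemma \ref{values}. Lemma \ref{upper} and a diagonal argument give sets, for all large $n$, with $\Delta(\cX_n)\to\Delta_*$ and $R(\cX_n)\to W^\sharp(q)$.
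\end{proof}

The norm of $\cC_\Gamma$ and the related Kerzman-Stein operator have been studied for the ellipse in \cite{Bolt,Dostanic,FKS}. For orientation, we note that
$$1+q^2/4\le\|\cC_\Gamma\|^2\le1+q^2.$$
The first inequality comes from $G^\circ_{01}=q/2$. The second comes from Lemma \ref{weight} with $u=1$, for which the nonzero entries are $G_{j,j-1}=-q^j$.

\begin{example}
For the standard normal distribution, $q=1/2$. The optimal error ratio tends to $W(1/2)=1.347\ldots$, whereas points that minimize the distance asymptotically have a lower limit of at least $W^\sharp(1/2)=1.446\ldots$. As $\sigma\to0$, the quotient $W^\sharp/W$ tends to $4/\pi$.
\end{example}

\section{Compact intervals}

We now treat Case (I), which includes the Lebesgue measure on $[-3,3]$ used in the first experiment of \cite{WZ}. Here the $e_k$ are not eigenfunctions. Let $\cN$ be the closed span of the $e_k$ with $k\ge n$, that is, $H^2$ with the norm $\|\cdot\|_K$. For $y\in H^2$ we have $|y_0|\le\|y\|_*$, and both sides equal $1$ for $y^*:=e^{\beta z^2}$. Lemma \ref{riesz} and weak compactness give
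\begin{equation}\label{eval}
\sup\{|y_0|:\ y\in\cN,\ \|y\|_K\le1\}\to1,\qquad\|y^*\|_K\to1.
\end{equation}
The first step is to replace $\cS_T^\perp$ by $\cN$.

\begin{lemma}\label{replace}
In Case (I), $\cE(\cS_T)\sim\lambda_n\sim d_n^2$. Moreover, uniformly in $\cX$,
\begin{equation}\label{gap}
\Delta(\cX)=\sup_{0\ne y\in H^2}\frac{\dist_K(G_\cX y,\cN)}{\|y-G_\cX y\|_K}+O(q_n^2).
\end{equation}
\end{lemma}
\begin{proof}
The even and the odd functions form orthogonal invariant subspaces of $T$, and $e_k$ has the parity of $k$. By Lemma \ref{riesz} and the min-max principle, the eigenvalues on either subspace are within constant factors of the decreasing rearrangement of the $d_k^2$ with $k$ of that parity. Since $q_k\to0$, we have $\lambda_k\asymp d_k^2$, and for large $n$ the $n$ largest eigenvalues correspond to the indices $k<n$.

Let $m\in\{n,n+1\}$, and let $f\in\cN$ and $h\in\cS_T$ be unit vectors with the parity of $m$. Only the $e_k$ with $k\ge m$ occur in $f$, so
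$$
|(f,h)_K|=|(f,T^{-1}h)_\mu|\le Cd_m^2\|T^{-1}h\|_K\le C'\frac{d_m^2}{d_{m-2}^2}=O(q_n^2).
$$
Thus the distance between $\cN$ and $\cS_T^\perp$ is $O(q_n^2)$, and (\ref{gap}) follows from (\ref{graph}).

The min-max principle applied to $\cN$, together with (\ref{eval}), gives $\lambda_n\le(1+o(1))d_n^2$. The projection of $y^*$ onto $\cS_T^\perp$ has norm $1+o(1)$ and coefficient $1+o(1)$ at $e_n$, which gives the reverse inequality. Finally, $\sum_{k>n}\lambda_k=O(d_{n+1}^2)=o(d_n^2)$.
\end{proof}

\begin{lemma}\label{lowerI}
In Case (I), suppose that $\Delta(\cX_n)/q_n\to t<\infty$. Then $Y_n:=G_{\cX_n}/q_n$ is bounded in norm, and every weak limit point $Y$ satisfies $\|Y\|\le t$. Furthermore, $t\ge1/2$ and $\liminf R(\cX_n)\ge1+(1-t)_+^2$.
\end{lemma}
\begin{proof}
By (\ref{gap}) and Lemma \ref{riesz}, $\|G_{\cX_n}y\|\le Cq_n(\|y\|+\|G_{\cX_n}y\|)$, so $Y_n$ is bounded. Pass to a subsequence with $Y_n\to Y$ weakly. Dividing (\ref{rec}) by $q_n$ and taking the limit, we find
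\begin{equation}\label{hankel}
Y_{j+1,i}+\delta_{j0}\delta_{i0}=Y_{j,i+1}.
\end{equation}
In particular, $Y_{j+2,i}=Y_{j,i+2}$, which means that $Y(z^2y)=P_-(z^2Yy)$. Hence
\begin{equation}\label{gauge}
Y(e^{-\beta z^2}y)=P_-(e^{-\beta z^2}Yy),\qquad y\in H^2.
\end{equation}

Fix $y\in H^2$. By (\ref{gap}), there are $v^{(n)}\in H^2$ with $\|Y_ny+v^{(n)}\|_K\le(t+o(1))\|y\|_*$. If $v$ is a weak limit point of $v^{(n)}$, then Lemma \ref{riesz} and (\ref{gauge}) give
$$
\|Y(e^{-\beta z^2}y)\|\le\|Yy+v\|_*\le t\,\|e^{-\beta z^2}y\|.
$$
Thus $\|Y\|\le t$. Put $c:=Y_{01}$. By (\ref{hankel}), $Y_{10}=c-1$, and therefore
$$
t\ge\max\{|c|,|1-c|\}\ge\tfrac12,\qquad|c|\ge(1-t)_+.
$$

For the last assertion, we may assume that the subsequence was chosen so that $R(\cX_n)$ converges to its lower limit, and that this limit is finite. The function $f:=y^*-G_{\cX_n}y^*$ lies in $\cS_{\cX_n}^\perp$, and $\|f\|_K\to1$. By (\ref{error}) and Lemma \ref{replace},
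$$
(1+o(1))R(\cX_n)\ge\frac{\|f\|_\mu^2}{d_n^2}\ge1+\sum_{i=0}^{n-1}\frac{q_n^2d_{n-1-i}^2}{d_n^2}\,|(Y_ny^*)_{-i-1}|^2.
$$
For fixed $i$, the weight in this sum is asymptotic to $q_n^{1-i}$. It tends to infinity when $i\ge2$, so $Yy^*$ is a combination of $z^{-1}$ and $z^{-2}$. Equation (\ref{gauge}) then gives $Yy^*=Y1$. The term with $i=1$ therefore tends to $|c|^2$, and $\lim R(\cX_n)\ge1+|c|^2$.
\end{proof}

\begin{lemma}\label{upperI}
In Case (I), let $U(\zeta)=\sum_mc_m\zeta^m$ be admissible, put $c:=-c_2$, and let $\cX_n$ be as in Lemma \ref{points}. Then
$$
\frac{\Delta(\cX_n)}{q_n}\to\max\{|c|,|1-c|\},\qquad R(\cX_n)\to\sum_mc_m^2.
$$
\end{lemma}
\begin{proof}
Lemma \ref{points} and (\ref{recA}) give $A_{00}=0$, $A_{01}\to c$, $A_{10}\to c-1$ and $\sum_i|A_{ji}|^2\le C4^j$. For large $n$, we also have
$$
\frac{d_{n+j}}{d_{n-1-i}}\le\Bigl(\frac C{\sqrt n}\Bigr)^{j+1+\min\{i,2\}}.
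$$
So the entries of $G_{\cX_n}$ with $i+j\ge2$ have Hilbert-Schmidt norm $O(n^{-3/2})$. Hence $Y_n$ converges in norm to the operator
$$
Yy=c\,y_0z^{-2}+(c-1)y_1z^{-1},
$$
which satisfies (\ref{gauge}) and has norm $\max\{|c|,|1-c|\}$.

Let $y^{(n)}\in H^2$ satisfy $\|y^{(n)}\|_K=1$ and converge weakly to $y$. Then $\|y\|_*\le1$ and $Y_ny^{(n)}\to Yy$ in norm. Choose $v\in H^2$ with $e^{-\beta z^2}(Yy+v)\in H^2_-$. By Lemma \ref{riesz} and (\ref{gauge}),
$$
\limsup\dist_K(Y_ny^{(n)},\cN)\le\|Yy+v\|_*=\|Y(e^{-\beta z^2}y)\|\le\|Y\|.
$$
By (\ref{gap}) and weak compactness, $\limsup\Delta(\cX_n)/q_n\le\|Y\|$. Lemma \ref{lowerI} supplies the reverse inequality.

By (\ref{error}), $\cE(\cS_{\cX_n})^{1/2}$ is the Hilbert-Schmidt norm of the embedding of $\cS_{\cX_n}^\perp$ into $L^2_\mu$. An element of this subspace has the form
$$
f=y-G_{\cX_n}y=\sum_{j\ge0}y_jd_{n+j}(\varphi_{n+j}-I_{\cX_n}\varphi_{n+j}),
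$$
and $\|f\|_K=(1+o(1))\|y\|_K$ uniformly in $y$. The terms with $j\ge1$ define an operator whose squared Hilbert-Schmidt norm is at most $C\sum_{j\ge1}4^jd_{n+j}^2=o(d_n^2)$. The term with $j=0$ has rank one. By (\ref{eval}) and Lemma \ref{points}(i), its squared norm is asymptotic to $d_n^2\sum_mc_m^2$. Lemma \ref{replace} completes the proof.
\end{proof}

The last two lemmas give the exact trade-off between the two criteria.

\begin{thm}\label{main3}
Let $\mu$ be as in Case (I).
\begin{enumerate}
\item[(i)] If $\cX_n\subset\bR$ and $2n\Delta(\cX_n)/L^2\to t<\infty$, then
$$t\ge\tfrac12\qquad\text{and}\qquad\liminf_{n\to\infty}R(\cX_n)\ge1+(1-t)_+^2.$$
\item[(ii)] Whenever $1/2\le t\le1$ and $1+(1-t)^2\le\ell\le\infty$, there are sets $\cX_n\subset[-L,L]$, for all large $n$, with $2n\Delta(\cX_n)/L^2\to t$ and $R(\cX_n)\to\ell$.
\end{enumerate}
In particular, $\inf_\cX R(\cX)\to1$ and $\inf_\cX\Delta(\cX)\sim L^2/(4n)$, whether the points range over $\bR$ or over $[-L,L]$. Every sequence with $\Delta(\cX_n)\sim L^2/(4n)$ has $\liminf R(\cX_n)\ge5/4$.
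\end{thm}
\begin{proof}
Since $q_n\sim L^2/(2n)$, part (i) is Lemma \ref{lowerI}. For (ii), put $c:=1-t$ and consider $(1-c\zeta^2)e^{s\zeta^4}$ with $s\ge0$. Its Taylor polynomials of high degree are admissible. The squares of its coefficients sum to $(1+c^2)\sum_ms^{2m}/m!^2$, which takes every value in $[1+c^2,\infty)$. Lemma \ref{upperI} and a diagonal argument prove (ii).
\end{proof}

For the Lebesgue measure, Szeg\H{o}'s asymptotic formula \cite[Theorem 12.7.1]{Szego} gives $\|\pi_n\|_\nu^2\sim\pi Le^{-L^2}(L/2)^{2n}$, so that
$$
\inf_\cX\cE(\cS_\cX)\sim\pi Le^{-L^2}\,\frac{(L^2/2)^n}{n!}.
$$
By comparison, the bound $\cE(\cS_\cX)-\cE(\cS_T)\le2\mu(\bR)\Delta(\cX)$ of \cite[Theorem 4.3]{WZ} can never certify an excess of order smaller than $1/n$.

Theorem \ref{main3} also shows that a sharper inequality would not make the second algorithm optimal. In Case (I), asymptotically optimal points lie, in the limit, at least twice as far from the Karhunen-Lo\`eve subspace as the closest points do. Among the sequences that are asymptotically closest, the error ratio can have any limit in $[5/4,\infty]$. These statements concern large $n$. They do not conflict with the data in \cite{WZ}, where the second algorithm was run for this kernel with $n=12$ and a discrete measure.

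\section{Appendix: proof of Lemma \ref{values}}

Let $D$ be the interior of $\Gamma$, and let $\chi$ map $D$ conformally onto the unit disc with $\chi(0)=0$ and $\chi'(0)>0$. The function $J$ maps the circle $z_\theta:=\sqrt q\,e^{i\theta}$ onto the focal segment, $x_\theta:=J(z_\theta)=2\sqrt q\cos\theta$. Put $\Psi:=\artanh\chi$. On this segment, $\Psi'=|\chi'|/(1-|\chi|^2)$.

\medskip
\noindent\emph{Step 1: a formula for $\cA(Z_u)$.} A function $u\in\cU$ is analytic near $\bT$, so $\log|u|$ is integrable there. Let $b_u$ be the Poisson integral in $D$ of the boundary function determined by
$$b_u\circ J=\log|u|-\tfrac12\log|J'|\quad\text{on }\bT.$$
Let $F_l$ be the orthonormal polynomials for $e^{2b_u}ds/(2\pi)$ on $\Gamma$. Then the functions $u\cdot(F_l\circ J)$ form an orthonormal basis of $Z_u$.

We use Szeg\H{o}'s theorem \cite{Simon,Szego} in the following form. If $\rho$ and $\log\rho$ are integrable on $\bT$ and $|\xi|<1$, then the infimum of $\int|F|^2\rho\,d\theta/(2\pi)$ over polynomials with $F(\xi)=1$ equals $1-|\xi|^2$ times the exponential of the Poisson integral of $\log\rho$ at $\xi$. Polynomials in $x$ and polynomials in $\chi$ have the same uniform closure on $\overline D$. Transferring the theorem by $\chi$, we get
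$$
\sum_l|F_l(x)|^2=e^{-2b_u(x)}\frac{|\chi'(x)|}{1-|\chi(x)|^2},\qquad x\in D.
$$
Parseval's identity on $|z|=\sqrt q$ now yields
\begin{equation}\label{Aformula}
\cA(Z_u)=\frac{1-q}{2\pi}\int_0^{2\pi}|u(z_\theta)|^2e^{-2b_u(x_\theta)}\Psi'(x_\theta)\,d\theta.
\end{equation}
Under the hypotheses of (iii), $b_{u_l}\to b_u$ uniformly on $D$. So (iii) follows from (\ref{Aformula}).

\medskip
\noindent\emph{Step 2: the function $\Psi$.} The imaginary part of $\Psi$ is bounded, and its value at $J(e^{i\theta})$ is
$$\frac\pi4\operatorname{sgn}(\sin\theta)=\sum_{m\ge1\text{ odd}}\frac{\sin m\theta}m.$$
Since $z^m+q^mz^{-m}$ is a polynomial in $J(z)$ and $\Psi(0)=0$, it follows that
\begin{equation}\label{Psi}
\Psi(J(z))=\sum_{m\ge1\text{ odd}}\frac{z^m+q^mz^{-m}}{m(1-q^m)},\qquad q<|z|<1.
\end{equation}
Write $(y):=\prod_{j\ge0}(1-yq^{2j})$. Differentiating (\ref{Psi}) and applying Ramanujan's ${}_1\psi_1$ summation \cite[Section 5.2]{GR}, we obtain
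$$
J'(z)\Psi'(J(z))=\sum_{m\in\bZ}\frac{z^{2m}}{1-q^{2m+1}}=\psi(q)^2\,\frac{(qz^2)\,(qz^{-2})}{(z^2)\,(q^2z^{-2})},
$$
with $\psi$ as in (\ref{gauss}). Dividing by $J'(z)=1-qz^{-2}$ and taking logarithms gives
\begin{equation}\label{logPsi}
\log\Psi'(x_\theta)=2\log\psi(q)+\sum_{m=1}^\infty\frac{2q^m}{1+q^m}\,\frac{\cos2m\theta}m.
\end{equation}

\medskip
\noindent\emph{Step 3: proof of (i).} The function $b_u\circ J$ is the real part of a Laurent series in $q<|z|<1$. Its mean over $|z|=\sqrt q$ therefore equals its mean over $\bT$. The latter is the mean of $\log|u|$ over $\bT$, because $\log|J'|$ has mean zero. By subharmonicity, this is at most the mean of $\log|u|$ over $|z|=\sqrt q$. Jensen's inequality in (\ref{Aformula}), together with (\ref{logPsi}), now gives
$$
\cA(Z_u)\ge(1-q)\psi(q)^2=W(q).
$$

Next let $u(z)=U_*(\sqrt q/z)$, and write $\tau:=q^m$. The harmonic function in $D$ with boundary values $\cos2m\theta$ at $J(e^{i\theta})$ equals $\frac{2\tau}{1+\tau^2}\cos2m\theta$ at $x_\theta$. Hence the coefficients of $m^{-1}\cos2m\theta$ in $2\log|u(z_\theta)|$ and in $-2b_u(x_\theta)$ are, respectively,
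$$
-\frac{2\tau}{(1+\tau)^2}\qquad\text{and}\qquad-\Bigl(\tau-\frac{2\tau^2}{(1+\tau)^2}\Bigr)\frac{2\tau}{1+\tau^2}=-\frac{2\tau^2}{(1+\tau)^2}.
$$
Their sum cancels the coefficient $2\tau/(1+\tau)$ in (\ref{logPsi}). The integrand in (\ref{Aformula}) is thus the constant $\psi(q)^2$, and equality holds.

\medskip
\noindent\emph{Step 4: proof of (ii).} For $u=\sqrt{J'}$ we have $b_u=0$ and $|u(z_\theta)|^2=2|\sin\theta|$. By (\ref{Aformula}) and (\ref{Psi}),
$$
\cA(Z_u)=\frac{2(1-q)}{\pi\sqrt q}\,\Psi(2\sqrt q)=W^\sharp(q).
$$
The integrand $2|\sin\theta|\,\Psi'(x_\theta)$ is not constant, so Jensen's inequality in Step 3 is strict. This proves $W^\sharp(q)>W(q)$. \qed

\end{document}
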